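# Polylogarithmic query complexity with linear memory against adaptive separation oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

We give low-memory algorithms for the *feasibility problem* with an *adaptive* separation oracle. For accuracy $\epsilon\le e^{-d}$, Yu and Blanchard showed that $d^{1+\delta}\log\frac1\epsilon$ bits of memory force $(d\log\frac1\epsilon)^{\widetilde\Omega(d^{(1-\delta)/8})}$ queries. They compared this with the $(d\log\frac1\epsilon)^{O(d^{1-\delta})}$ queries of recursive cutting planes. The two bounds belong to different models: the hard oracle changes its answers over time, while recursive cutting planes need a repeated query to receive the same answer. Without that assumption, no algorithm with subquadratic memory was known to use $\epsilon^{-o(1)}$ queries, however small $\epsilon$ is.

We show that the entire tradeoff can be achieved without it. For every $\delta\in[0,1]$, a randomized algorithm with $O(d^{1+\delta}\log\frac1\epsilon)$ bits succeeds against every adaptive oracle within $(d\log\frac1\epsilon)^{O(d^{1-\delta})}$ queries. The algorithm never computes the separating hyperplanes that drive its recursion. It represents each one by a distribution, and accesses that distribution only through its Fourier transform, at one secret frequency per call.

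## 1 Introduction

In the *feasibility problem*, a learner uses a separation oracle to search for a point of an unknown convex set $Q$, which lies in the unit ball of $\mathbb R^d$ and contains a ball of radius $\epsilon$. Cutting-plane methods make the optimal $O(d\log\frac1\epsilon)$ queries [NY83, Vai96] and store $O(d^2\log\frac1\epsilon)$ bits. Gradient descent stores the optimal $O(d\log\frac1\epsilon)$ bits and makes $O(1/\epsilon^2)$ queries. Both guarantees hold however the oracle chooses its hyperplanes.

**Memory/query-complexity lower bounds.** Woodworth and Srebro [WS19] asked what lies between these two methods. Polynomial tradeoffs for convex minimization were proved in [MSSV22, CP23, MNS26]. For feasibility, Blanchard [Bla24] showed that low memory forces $\mathrm{poly}(1/\epsilon)$ queries at medium accuracies. Yu and Blanchard [YB26] then treated high accuracies. For large $d$ and $\epsilon\le e^{-d}$, they showed that any algorithm with fewer than $d^{1+\delta}\log\frac1\epsilon$ bits that succeeds with probability $2/3$ against adaptive oracles makes $(d\log\frac1\epsilon)^{\widetilde\Omega(d^{(1-\delta)/8})}$ queries.

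**Upper bounds and time-consistency.** For $p\in[d]$, the recursive cutting-plane method of Blanchard, Zhang and Jaillet [BZJ23] uses $O(\frac{d^2}p\log\frac1\epsilon)$ bits and $O(\frac dp\log\frac1\epsilon)^p$ queries. This result and the lower bound suggest that, at high accuracy, low memory only raises $\log\frac1\epsilon$ to a dimension-dependent power.

However, as a footnote of [YB26] records, the method needs a *time-consistent* oracle. It saves memory by discarding hyperplanes and requesting them again. The hard oracles of [Bla24, YB26] are not time-consistent. Neither is an oracle that returns a random violated constraint, or the next misclassified example of a stream. In the model of the lower bound, the best known query complexity with subquadratic memory thus remained polynomial in $1/\epsilon$. We therefore ask:

> *Can a low-memory algorithm converge at a polylogarithmic rate if it never sees the same answer twice?*

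**Our contribution.** We show that it can, at every memory level.

**Theorem 1.** *Let $d\ge2$, $0<\epsilon\le1/d$ and $p\in[d]$. There is a randomized algorithm with $O(\frac{d^2}{p}\log\frac1\epsilon)$ bits of memory that, against every adaptive separation oracle, solves the feasibility problem with probability at least $0.99$ within $(d\log\frac1\epsilon)^{O(p)}$ queries. The implied constants are universal.*

For $p=d$, the algorithm has the memory of gradient descent and makes $(d\log\frac1\epsilon)^{O(d)}$ queries. This is $\epsilon^{-o(1)}$ as soon as $\log\frac1\epsilon=\omega(d\log d)$. Taking $p=\Theta(d^{1-\delta})$ and using [YB26] gives upper and lower bounds in a single model.

**Corollary 1.** *Fix $\delta\in(0,1)$, let $d$ be large and let $\epsilon\le e^{-d}$. With $d^{1+\delta}\log\frac1\epsilon$ bits, the randomized query complexity against adaptive oracles is $(d\log\frac1\epsilon)^{E}$, where*
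$$\widetilde\Omega(d^{(1-\delta)/8})\le E\le O(d^{1-\delta}).$$

We do not close the gap between these exponents. Unlike the method of [BZJ23], ours is randomized, and the constant in its exponent is large and unoptimized. Appendix A discusses the origins of our tools and gives an application to online learning.

**Problem setup.** We use the model of [YB26]. The set $Q\subseteq B_d(0,1)$ is convex and contains a ball $B_d(x^\star,\epsilon)$. A query $x\in B_d(0,1)$ receives `Success` if $x\in Q$. Otherwise it receives a vector $g$ with $\langle g,x'-x\rangle<0$ for all $x'\in Q$. The oracle may be randomized and may use all queries and answers so far, but it does not see the learner's memory or coins. An $M$-bit algorithm retains $M$ bits between rounds. Within a round it has fresh randomness and unrestricted computation.

**Organization.** Section 2 explains the ideas. Section 3 defines the algorithm and reduces its analysis to a property that passes from each level of the recursion to the next. Section 4 contains the remaining proofs.

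## 2 Technical overview

This section is informal. We call a normal vector oriented toward $Q$ a *cut*.

**Block elimination.** As in [BZJ23], split the coordinates into $p$ blocks of size $b\approx d/p$. Fix the coordinates $y$ outside the first block, and run a cutting-plane method inside it. Unless a query succeeds, some positive combination of the cuts nearly vanishes on the block. Its remaining coordinates form a cut for $y$. This simulates an oracle in $b$ fewer dimensions, and we recurse.

A level has room for the block coordinates of $O(b)$ cuts, but not for their other coordinates. The method of [BZJ23] therefore finds the weights of the combination first, and then repeats its queries.

**Failure of repetition.** An adaptive oracle answers the second pass with different vectors, for which the weights are useless. Choosing weights on the fly is problematic too. An oracle that can predict the running sum may answer orthogonally to it, so that nothing cancels. Moreover, one running sum per level already takes quadratic memory when $p=d$.

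**Evaluating a cut in one direction.** Suppose that we only need $\langle f,\xi\rangle$, where $f$ is the combined cut and $\xi$ is known in advance. Then one pass suffices. We track a vector $s\in\mathbb R^b$ that describes how the center of the cutting-plane method should move when $y$ moves by $\xi$, and we accumulate the values of the incoming cuts on $(s,\xi)$.

The level below must now evaluate its cuts both on $(s,\xi)$ and on the directions needed to steer the current block. The number of directions grows with the depth, and the saving is lost.

**One secret direction per call.** We let each recursive call serve just one direction, and make its queries independent of that direction. The oracle then cannot distinguish calls used for *steering* from calls used for *listening* to $\xi$. If these roles are assigned at random, the two groups of calls have nearly the same statistics.

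We still need joint information about a single cut. For instance, it must be normalized by the size of its block part, which can range over exponentially many values. To obtain this information, each call defines a distribution of cuts and returns a bounded estimate of $\mathbb E\,e^{i\langle f,\xi\rangle}$. A Gaussian function of several linear forms in $f$ is an average of such exponentials. Randomizing the one secret direction therefore gives the joint statistics we need.

**Exact sampling.** An error in these estimates may grow by a polynomial factor at each level. Averaging alone reduces errors too slowly to compensate with polynomial branching. Instead, we use the estimates as acceptance probabilities in a rejection sampler, where their fluctuations cause no bias. A small additive floor keeps them nonnegative, except with exponentially small probability.

The sampler discards large values, adds noise, and sometimes accepts spuriously. We arrange that discarding large values is exactly equivalent to perturbing the weights of the combined cut by small Gaussians, which preserves its validity. The other two effects only reweight the distribution of cuts, independently of $\xi$. The output thus estimates the Fourier transform of a measure on valid cuts, as the next level requires.

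**Notations.** We write $\log$ for the base-2 logarithm, $\|\cdot\|$ for Euclidean and operator norms, $\sigma_{\min}$ for the least singular value, and $\mathbf e_j$ for the standard basis vectors.

## 3 Proof of the main result

### 3.1 Construction of the algorithm

Let $L=\lceil\log(d/\epsilon)\rceil$. Let $K$ be the least power of two that is at least $C_0dL$, where $C_0$ is a large universal constant. Set
$$T=K^{16},\quad \beta=K^{-9},\quad D=T^5,\quad B=T^7,\quad \eta=T^{-7},$$
$$G=2D/\eta,\quad \varphi=T^{-14},\quad H=T^{29},\quad N=T^{43},\quad \Lambda=L+8p\log N.$$
Numerical inequalities are asserted for $C_0$ large enough. Since $\log K=O(L+\log C_0)$, we may assume
$$K\ge20d(L+\log N),\qquad\text{and hence}\qquad e^{-K}\le N^{-p-2}.\tag{1}$$

Split the coordinates into $p$ nonempty blocks of size at most $\lceil d/p\rceil$. Let $Y_k$ be the coordinate space of blocks $k+1,\dots,p$, so that $Y_0=\mathbb R^d$ and $Y_p=\{0\}$. We define procedures $\mathrm{Cut}_k(y;\xi)$ that take a *position* $y\in Y_k$ and a *secret* $\xi\in Y_k$, and return a complex number of modulus at most one. The algorithm runs $\mathrm{Cut}_p(0;0)$.

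**Level zero.** If $\|y\|\le1$, the procedure $\mathrm{Cut}_0(y;\xi)$ queries $y$ and receives $g$. Otherwise it uses the separating vector $g=y$. It returns $e^{i\langle f,\xi\rangle}$, where $f=-2g/(\epsilon\|g\|)$. On `Success` the algorithm halts. For the analysis, we let it continue with $f=0$.

**Higher levels.** Let $k\ge1$, and let block $k$ have size $b$, so that $Y_{k-1}=\mathbb R^b\times Y_k$. Algorithm 1 maintains vectors $z,s,\omega\in\mathbb R^b$ and a $b\times b$ matrix $A$. It accesses level $k-1$ through *probes*.

Each probe independently draws $\lambda$ uniformly from $\{B2^{-j}:0\le j<K\}$, together with $\gamma\sim\mathcal N(0,I_b)$ and $\theta\sim\mathcal N(0,1)$. It makes exactly one recursive call, its *child*, in order to compute
$$X(\vartheta)=\tfrac12e^{-i\langle\gamma,\omega\rangle}\,\mathrm{Cut}_{k-1}\big((z,y);\ \lambda(A\gamma+\vartheta s,\ \vartheta\xi)\big)$$
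for one scalar $\vartheta$. There are three kinds of probe.

- A *steering probe* returns the vector $\mathrm{Re}[(\omega-i\gamma)X(0)]$.
- A *listening probe* for a real number $J$ returns $\mathrm{Re}[e^{-i\theta J}X(\theta)]$.
- A *listening probe* for the symbol $\dagger$ returns either $2\eta\,\mathrm{Re}\,X(0)$ or $-2\eta\,\mathrm{Re}\,X(\eta\theta)$, according to a fair coin.

---

**Algorithm 1: $\mathrm{Cut}_k(y;\xi)$ for $k\ge1$**

Initialize $z_0=S_0=s_0=0$, $A_0=I_b$ and $R=0$. For each *phase* $t=1,\dots,T$:

1. Draw $\omega$ uniformly from $\{\pm\mathbf e_1,\dots,\pm\mathbf e_b\}$.
2. For each *slot* $l=1,\dots,G$:
   - Draw a *proposal* $J$. With probability $1/2$ it is $\dagger$, and otherwise $J\sim\mathcal N(0,\eta^{-2}-1)$.
   - Make $H$ pairs of probes. Each pair consists of a steering probe and a listening probe for $J$, in uniformly random order.
   - Let $P$ be $\varphi$ plus the average of the $H$ listening probes. Accept $J$ with probability $P$, clipped to $[0,1]$.
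3. *Steer.* Let $n_t$ be the average of the $GH$ steering probes, projected onto the unit ball. Set
$$A_t=A_{t-1}(I+\beta n_tn_t^\top)^{-1},\qquad z_t=z_{t-1}+A_tn_t,\qquad S_t=S_{t-1}+n_t.$$
4. *Listen.* Let $\rho_t$ be the sum of the real proposals accepted in this phase, divided by $D(1-\eta^2)$. Set
$$s_t=s_{t-1}-\beta\rho_tA_tn_t,\qquad R\gets R+\rho_t.$$
5. Leave the loop if $\|S_t\|\ge2\sqrt T$ or $\sigma_{\min}(A_t)\le2^{-L-1}/T$.

Return $0$ if $\dagger$ was ever accepted, and $e^{iR}$ otherwise.

---

We write $\tau$ for the last phase. Only current values, counters and running sums are stored. Positions and secrets are not copied: they are functions of the callers' stored variables, and are evaluated at level zero within a round.

Standard Gaussians are truncated to $[-K,K]$, and $\lambda$ is stored through its exponent. The vector $z$ is updated exactly. All other stored reals are rounded toward zero to multiples of $2^{-\Lambda}$.

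**Lemma 1 (Resources and rounding).** *The algorithm makes at most $N^p$ queries and uses $O(d^2\Lambda/p)$ bits. In every call at a level $k\ge1$, we have $\|A_t\|\le2$ and*
$$A_t^{-1}A_{t-1}=(I+E_t)(I+\beta n_tn_t^\top)\quad\text{with }\|E_t\|\le T^{-3}.\tag{2}$$
*If $\|\xi\|\le N^{p-k}$, then every child receives a secret of norm at most $N^{p-k+1}$.*

### 3.2 General proof strategy

We divide the coins of a call recursively into two classes. Its *steering coins* are the vectors $\omega$, the orders within pairs, all coins used in steering probes and their children, and the steering coins of the children of listening probes. All its other coins are *listening coins*.

The *transcript* of a call consists of its position, its steering coins and the oracle's answers. Steps 3 and 5 use no listening data. By induction on the level, the transcript therefore determines the queries, and it is unaffected by the secret and the listening coins.

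Let $\mathcal C=x^\star+[-2^{-L-1},2^{-L-1}]^d$, a cube inside $B_d(x^\star,\epsilon/2)$. Let $\mathcal C_k$ be its projection onto $Y_k$.

**Definition 1 (Valid cuts).** A vector $f\in Y_k$ is *valid at* $y\in Y_k$ if $\langle f,y'-y\rangle\ge1$ for all $y'\in\mathcal C_k$.

**Definition 2 (Soundness).** Put $\iota_k=N^{k-p-1}$ and $F_k=2^{L+1}N^k$. Level $k$ is *sound* if some of its transcripts can be declared *good* so that, for every position and adaptive oracle, the transcript is good with probability at least $1-\iota_k$. In addition, each good transcript must determine a positive measure $\mu$ on $Y_k$ with the following properties.

- **(a)** The mass of $\mu$ lies in $[\frac12,1]$, and $\|f\|\le F_k$ for $\mu$-almost every $f$.
- **(b)** For every $\xi$ with $\|\xi\|\le N^{p-k}$,
$$\Big|\mathbb E\,\mathrm{Cut}_k(y;\xi)-\int e^{i\langle f,\xi\rangle}d\mu(f)\Big|\le\iota_k.$$
Here the transcript is fixed and the expectation is over the listening coins.
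- **(c)** If no query in the transcript succeeded, then $\mu$-almost every $f$ is valid at $y$.

It is essential that the same measure serves all secrets. The main step is the following.

**Theorem 2 (Soundness propagation).** *For $k\in[p]$, if level $k-1$ is sound, then level $k$ is sound.*

**Proposition 1.** *Level zero is sound.*

Together these show that level $p$ is sound. Since $Y_p=\{0\}$ contains no valid cut, every good transcript of level $p$ contains a successful query.

### 3.3 Propagating soundness

Fix $k\ge1$ and assume that level $k-1$ is sound. In phase $t$, for a scale $\lambda$ and a cut $f=(u,v)\in\mathbb R^b\times Y_k$, write
$$a=\lambda A_{t-1}^\top u,\qquad r=\lambda\big(\langle u,s_{t-1}\rangle+\langle v,\xi\rangle\big),\qquad w(a)=\tfrac12e^{-\|a-\omega\|^2/2}.\tag{3}$$
Define also
$$h_J(r)=e^{-(r-J)^2/2}\quad(J\in\mathbb R),\qquad h_\dagger(r)=\eta\big(1-e^{-\eta^2r^2/2}\big).$$
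From now on, $J,\rho_t,s_t,R$ denote unrounded values, computed from the proposals and the stored $A_t,n_t$.

**Lemma 2 (Probes).** *Let $\|\xi\|\le N^{p-k}$. Fix a good transcript for the child of a probe. Let $\nu$ be the product of the law of $\lambda$ with that child's measure.*

1. *Each coordinate of a steering probe has mean within $2K\iota_{k-1}$ of the corresponding coordinate of $\int a\,w(a)\,d\nu$.*
2. *If no proposal has been truncated so far, a listening probe has mean within $2\iota_{k-1}$ of $\int w(a)h_J(r)\,d\nu$.*

**Good transcripts.** Suppose that the children in phase $t$ have good transcripts. Let $\nu_{t,l}$ be the average of the measures $\nu$ over the $H$ listening probes of slot $l$. Set
$$\nu_t=\frac1G\sum_l\nu_{t,l},\qquad m_t=\int a\,w(a)\,d\nu_t.$$
Call the phase *flat* if $\nu_t\{B\|A_{t-1}^\top u\|\le1\}\ge\frac14$. We declare a level-$k$ transcript good if:

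- **(G1)** all children have good transcripts;
- **(G2)** $\|n_t-m_t\|\le T^{-2}/2$ for all $t\le\tau$;
- **(G3)** either $\tau<T$, or some phase is flat, or $\|m_t\|\ge2K^{-2}$ in at least $T/(2K)$ phases.

**Lemma 3.** *The transcript is good with probability at least $1-\iota_k$.*

**The implicit cut.** Fix a good transcript. We define a random experiment that does not involve $\xi$ and is used only in the analysis. Independently for each slot $(t,l)$ with $t\le\tau$, draw one of the following *marks*:

- an *entry* $(\lambda,f)$, with subprobability law $\frac\eta2w(a)\,d\nu_{t,l}$;
- a *noise mark*, with probability $\varphi/2$;
- a *kill mark*, with probability $\varphi/2$;
- a blank, with the remaining probability.

Each entry also carries an independent multiplier $\chi\sim\mathcal N(0,1)$. Let $\mathcal L_t$ be the list of entries of phase $t$, and let $\bar a_t=\frac1D\sum_{\mathcal L_t}a$.

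Given the marks, a vector $\xi$ and real numbers $\zeta_1,\dots,\zeta_\tau$, consider the recursion
$$s_0=0,\qquad \rho_t=\frac1D\sum_{\mathcal L_t}r+\zeta_t,\qquad s_t=s_{t-1}-\beta\rho_tA_tn_t,\tag{4}$$
with $r$ given by (3). It is linear in $(\xi,\zeta)$. The marks therefore determine $\Phi\in Y_k$ and numbers $c_t$ such that
$$\Psi(\xi,\zeta):=\sum_t\rho_t+\eta\sum_t\sum_{\mathcal L_t}\chi r=\langle\Phi,\xi\rangle+\sum_tc_t\zeta_t.\tag{5}$$
The vector $\Phi$ is the implicit cut of the call. We call the marks *regular* if, for every phase $t$:

- **(R1)** $|\mathcal L_t|\le D$, and each entry has $\|a\|\le K$ and $|\chi|\le K$;
- **(R2)** $\|\bar a_t-n_t\|\le T^{-2}$;
- **(R3)** if the phase is flat, then one of its entries has $\lambda=B$.

**Lemma 4.** *The marks are regular with probability at least $1-e^{-K}$.*

**Proposition 2 (Validity of the implicit cut).** *For almost all regular marks, $\|\Phi\|\le F_k$ and $|c_t|\le T$ for all $t$. If in addition no query succeeded, then $\Phi$ is valid at $y$.*

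**What the listener computes.** Given the marks, let the $\zeta_t$ be independent centered Gaussians with
$$\mathrm{Var}(\zeta_t)=\frac{|\mathcal L_t|+\eta^{-2}\cdot\#\{\text{noise marks in phase }t\}}{D^2(1-\eta^2)}.\tag{6}$$
Put $V=\sum_tc_t^2\,\mathrm{Var}(\zeta_t)$. Let $\mathcal A$ be the event that there is no kill mark.

**Proposition 3 (Fourier identity).** *For every good transcript and every $\xi$ with $\|\xi\|\le N^{p-k}$,*
$$\Big|\mathbb E\,\mathrm{Cut}_k(y;\xi)-\mathbb E\big[\mathbf 1_{\mathcal A}\,e^{-V/2}e^{i\langle\Phi,\xi\rangle}\big]\Big|\le\iota_k/2.$$

The weight $\mathbf 1_{\mathcal A}e^{-V/2}$ does not depend on $\xi$. The law of $\Phi$ under this weight, restricted to regular marks, will be the measure required by Theorem 2.

## 4 Missing proofs for Section 3

Section 4.1 treats finite precision, and Section 4.2 proves the concentration statements. Section 4.3 contains the geometric argument and Section 4.4 the Fourier identity. Section 4.5 combines them.

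### 4.1 Resources and probes: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* A call has at most $2TGH=4T^{42}\le N/2$ children. This gives the query bound.

The stored matrix is $A_t=A_{t-1}(I+\beta n_tn_t^\top)^{-1}+E'$ with $\|E'\|\le b2^{-\Lambda}$. Hence $\|A_t\|\le1+Tb2^{-\Lambda}\le2$. By the exit rule, $\sigma_{\min}(A_{t-1})>2^{-L-1}/T$, so $\sigma_{\min}(A_t)\ge2^{-L-2}/T$. Thus (2) holds with $E_t=-A_t^{-1}E'$, whose norm is at most $4bTN^{-8p}\le T^{-3}$.

Stored real proposals have modulus at most $K/\eta$. The stored values therefore satisfy $|\rho_t|\le3KT^{14}$ and $\|s_t\|\le T^{15}$. A child's secret has norm at most
$$B\big(2K\sqrt b+KT^{15}+KN^{p-k}\big)\le N^{p-k+1}.$$

Each active call stores $O(b^2)$ numbers. They are multiples of $2^{-2\Lambda}$ of modulus at most $N$, so each takes $O(\Lambda)$ bits. At most one call per level is active, and $b\le2d/p$. The total is $O(d^2\Lambda/p)$ bits. ∎

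*Proof of Lemma 2.* First ignore truncation, rounding and the error in property (b). Given $(\lambda,\gamma,\vartheta)$, the mean of $X(\vartheta)$ is then
$$\tfrac12\int e^{i\langle\gamma,a-\omega\rangle+i\vartheta r}\,d\mu(f).$$
The claimed means follow from the identities
$$\tfrac12\mathbb E\,e^{i\langle\gamma,a-\omega\rangle}=w(a),\qquad \tfrac12\mathbb E\big[(\omega-i\gamma)e^{i\langle\gamma,a-\omega\rangle}\big]=a\,w(a),\qquad \mathbb E\,e^{i\theta x}=e^{-x^2/2}.$$

We now bound the three errors. By Lemma 1, property (b) applies to the secret actually passed. It contributes at most $K\iota_{k-1}$ to each steering coordinate and at most $\iota_{k-1}$ to a listening probe.

Truncation of $\gamma$ or $\theta$ has probability at most $2(b+1)e^{-K^2/2}$. By Cauchy–Schwarz, it contributes at most $e^{-K}$.

In the absence of truncation, the stored $J$, $\theta$ and coordinates of $\gamma$ have error at most $2^{-\Lambda}$. The stored $\rho_t$ then has error at most $5T^72^{-\Lambda}$, and the stored $s_t$ and $R$ have error at most $T^92^{-\Lambda}$. The child's secret thus has error at most $N^p2^{-\Lambda}$. Since $\|f\|\le F_{k-1}$, this changes the exponential by at most $F_{k-1}N^p2^{-\Lambda}\le N^{-6p}$. Rounding the coefficient and the probe value adds $O(K^22^{-\Lambda})$.

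By (1), truncation and rounding together contribute less than $\iota_0\le\iota_{k-1}$. ∎

### 4.2 Concentration: Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Conditionally on the past, each child faces an adaptive oracle with fresh coins. Hence (G1) fails with probability at most $N\iota_{k-1}/2=\iota_k/2$.

For (G2), fix a phase. Condition on the earlier phases, on $\omega$, and on the transcripts of this phase's children, listed in order of execution. Suppose that these transcripts are good. All these children have the same position, and their outputs influence no query before the phase ends. Consequently, the orders within pairs, the variables $(\lambda,\gamma)$ and the children's listening coins remain independent, with their original laws.

For each pair, subtract from its steering probe the integral $\int a\,w(a)\,d\nu$ belonging to its listening probe. These $GH$ differences are independent, and their coordinates are bounded by $K$. Each of the two children is equally likely to steer. By Lemma 2, every coordinate of a difference therefore has mean at most $2K\iota_{k-1}$ in absolute value.

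By Hoeffding's inequality, all coordinates of the average difference are within $T^{-3}$ of their means, except with probability $2b\exp(-GHT^{-6}/(2K^2))$. Since $\|a\|w(a)\le1$, we have $\|m_t\|\le1$, so projection onto the unit ball does not increase the error. After rounding, $\|n_t-m_t\|\le T^{-2}/2$. A union bound over phases shows that (G1) holds and (G2) fails with probability at most $e^{-K}$.

For (G3), consider a phase that has good children and is not flat. The cuts with $B\|A_{t-1}^\top u\|>1$ have mass at least $1/4$. For each of them, some scale gives $\frac12<\|a\|\le1$, because $2BF_p\le2^{K-1}$ by (1). Hence
$$\nu_t\{\tfrac12<\|a\|\le1\}\ge\frac1{4K}.$$
Write $m(\omega)$ for the value of $m_t$ as a function of $\omega$. Using $x\sinh x\ge x^2$, we obtain
$$\sum_{j=1}^b\big(m(\mathbf e_j)-m(-\mathbf e_j)\big)_j=\int e^{-(\|a\|^2+1)/2}\sum_ja_j\sinh a_j\,d\nu_t\ge\frac1{16eK}.$$
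So some choice of $\omega$ has $\|m(\omega)\|\ge1/(32eKb)\ge2K^{-2}$. The pair $(A_{t-1},\nu_t)$ is independent of this phase's $\omega$, so such a choice is drawn with probability at least $1/(2b)\ge1/K$.

Call $t\in[T]$ favorable if $t>\tau$, or if phase $t$ has a child that is not good, is flat, or has $\|m_t\|\ge2K^{-2}$. Conditionally on earlier phases, each $t$ is favorable with probability at least $1/K$. By binomial domination, at least $T/(2K)$ indices are favorable, except with probability $e^{-T/(8K)}\le e^{-K}$. Together with (G1), this implies (G3).

The total failure probability is at most $\iota_k/2+2e^{-K}\le\iota_k$. ∎

*Proof of Lemma 4.* The size of $\mathcal L_t$ is a sum of independent indicators with total mean at most $G\eta/4=D/2$. It exceeds $D$ with probability at most $e^{-D/6}$. A given slot contains an entry with $\|a\|>K$ or $|\chi|>K$ with probability at most $3e^{-(K-1)^2/2}$. This handles (R1).

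For (R2), fix a coordinate $j$. Assign to each slot the value $a_j\mathbf 1_{\|a\|\le K}$ if it contains an entry, and zero otherwise. Within a phase, these values are independent, are bounded by $K$, and have total variance at most $DK^2/2$. Since $G\eta/2=D$, their total mean is within $De^{-K}$ of $D(m_t)_j$.

By Bernstein's inequality, their sum deviates from its mean by more than $D/(4KT^2)$ with probability at most $2e^{-K^{12}/32}$. Outside these events, (R1) implies $\|\bar a_t-m_t\|\le T^{-2}/2$. Then (G2) gives (R2).

In a flat phase, the expected number of entries with $\lambda=B$ is at least $D\cdot\frac1{4K}\cdot\frac1{2e^2}$. There are none with probability at most $e^{-D/(60K)}$. Summing all these bounds over phases, slots and coordinates gives less than $e^{-K}$. ∎

### 4.3 Validity of the implicit cut: Proof of Proposition 2

Fix regular marks. By (2) and (R2),
$$A_t^{-1}A_{t-1}-\beta n_t\bar a_t^\top=I+\Delta_t,\qquad\|\Delta_t\|\le\beta T^{-2}+2T^{-3}\le T^{-2}.\tag{7}$$
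We will also use $\eta K^2DT=K^2/T\le1$.

**Bounding the coefficients.** In the recursion (4), put $q_t=A_t^{-1}s_t$ and $\alpha_t=\zeta_t+\frac1D\sum_{\mathcal L_t}\lambda\langle v,\xi\rangle$. Then
$$r=\langle a,q_{t-1}\rangle+\lambda\langle v,\xi\rangle,\qquad \rho_t=\langle\bar a_t,q_{t-1}\rangle+\alpha_t,\qquad q_t=(I+\Delta_t)q_{t-1}-\beta\alpha_tn_t.$$
It follows that $\|q_t\|\le2\beta\|\alpha\|_1$. Almost surely, every entry has $\|v\|\le F_{k-1}$. Using (R1) and $\|\bar a_t\|\le2$, we get
$$\begin{aligned}|\Psi(\xi,\zeta)|&\le\|\alpha\|_1+(2T+\eta K^2DT)\,2\beta\|\alpha\|_1+\eta KDT\,BF_{k-1}\|\xi\|\\&\le T\|\alpha\|_1+BF_{k-1}\|\xi\|.\end{aligned}$$
Moreover, $\|\alpha\|_1\le\|\zeta\|_1+TBF_{k-1}\|\xi\|$. Hence $|c_t|\le T$ and $\|\Phi\|\le2T^2BF_{k-1}\le F_k$.

**A lower bound on the cut.** Suppose that no query succeeded. Then almost surely every entry of phase $t$ is valid at $(z_{t-1},y)$. Fix $y'\in\mathcal C_k$, and run (4) with $\xi=y'-y$ and $\zeta=0$. We must show that $\langle\Phi,\xi\rangle\ge1$.

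Let $x$ be any point in the projection of $\mathcal C$ onto block $k$. Then $\|x\|\le1$ and $(x,y')\in\mathcal C_{k-1}$. Define
$$\hat x_t=A_t^{-1}(x-z_t-s_t),\qquad\sigma_t=\langle\bar a_t,\hat x_{t-1}\rangle+\rho_t.$$
For each entry of phase $t$, validity gives
$$\langle a,\hat x_{t-1}\rangle+r=\lambda\big(\langle u,x-z_{t-1}\rangle+\langle v,\xi\rangle\big)\ge\lambda.\tag{8}$$
The left sides sum to $D\sigma_t$, so $\sigma_t\ge0$. By the update rules and (7),
$$\hat x_t=(I+\Delta_t)\hat x_{t-1}+(\beta\sigma_t-1)n_t.$$
Let $\Sigma=\sum_t\sigma_t$ and $W=\max_{0\le t\le\tau}\|\hat x_t\|$. Summing the last recursion yields
$$\Big\|\hat x_t-\Big(x-S_t+\beta\sum_{j\le t}\sigma_jn_j\Big)\Big\|\le W/T.\tag{9}$$
The exit rule ensures $\|S_t\|\le3\sqrt T$ for all $t\le\tau$. Hence
$$W\le8\sqrt T+2\beta\Sigma.\tag{10}$$

We have $\sum_t\langle n_t,S_{t-1}\rangle=\frac12\big(\|S_\tau\|^2-\sum_t\|n_t\|^2\big)$. Combining this with (9) gives
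$$\begin{aligned}\sum_t\langle n_t,\hat x_{t-1}\rangle&\le\langle S_\tau,x\rangle-\frac{\|S_\tau\|^2-T}2+\beta\sum_j\sigma_j\langle n_j,S_\tau-S_j\rangle+W\\&\le3\sqrt T-\frac{\|S_\tau\|^2-T}2+6\beta\sqrt T\,\Sigma+W.\end{aligned}$$
By (R2),
$$\sum_t\rho_t\ge\Sigma-\sum_t\langle n_t,\hat x_{t-1}\rangle-W/T.$$
By (8) and (R1), each entry satisfies $|r|\le(\langle a,\hat x_{t-1}\rangle+r)+KW$. Therefore
$$\eta\sum_t\sum_{\mathcal L_t}|\chi r|\le\eta K(D\Sigma+DTKW)\le\beta\Sigma+W.$$
Insert the last three estimates into (5), and use (10) and $\beta\sqrt T=1/K$. This gives
$$\begin{aligned}\langle\Phi,\xi\rangle&\ge\Big(1-\frac6K-7\beta\Big)\Sigma+\frac{\|S_\tau\|^2-T}2-27\sqrt T\\&\ge\frac{\Sigma+\|S_\tau\|^2}2-T.\end{aligned}$$

**Choosing $x$.** The left side does not depend on $x$. It therefore suffices to find one $x$ with $\Sigma+\|S_\tau\|^2\ge4T$. We consider three cases.

1. If $\|S_\tau\|\ge2\sqrt T$, then any $x$ works.
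2. If some phase is flat, then (R3) and (8) give $\Sigma\ge B/D=T^2$ for any $x$.
3. Suppose that $\sigma_{\min}(A_\tau)\le2^{-L-1}/T$. The admissible points $x$ include a ball of radius $2^{-L-1}$, whose image under $A_\tau^{-1}$ has diameter at least $2T$. Some $x$ thus has $\|\hat x_\tau\|\ge T$. For this $x$, (10) gives $\Sigma\ge T/(4\beta)\ge4T$.

Suppose that none of these cases applies. Then $\tau=T$. By (G2) and (G3), at least $T/(2K)$ phases have $\|n_t\|\ge K^{-2}$. Taking determinants in (2),
$$|\det A_T|^{-1}\ge(1-T^{-3})^{bT}(1+\beta K^{-4})^{T/(2K)}\ge\tfrac12e^{K^2/4}.$$
But the failure of case 3, together with (1), gives $|\det A_T|^{-1}\le(2^{L+1}T)^b\le2^K$. This is a contradiction. ∎

### 4.4 The Fourier identity: Proof of Proposition 3

Fix a good transcript and a secret $\xi$. The *ideal listener* performs the listening steps of Algorithm 1 without truncation or rounding. In slot $(t,l)$, it accepts a proposal $J$ with probability exactly
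$$P^\circ=\varphi+\int w(a)h_J(r)\,d\nu_{t,l}\ \in\ [\varphi,\tfrac12+\varphi].$$

**Coupling with the ideal listener.** Give both listeners the same proposals. Suppose that their decisions have agreed so far and that no proposal has been truncated.

Conditionally on their past and on $J$, the $H$ listening probes of the slot are independent and bounded by one. By Lemma 2, $|\mathbb EP-P^\circ|\le2\iota_{k-1}\le\varphi/2$. By Hoeffding's inequality, $P\notin[0,1]$ with probability at most $2e^{-H\varphi^2/8}=2e^{-T/8}$. The actual acceptance probability is the mean of the clipped $P$, so it is within $2\iota_{k-1}+4e^{-T/8}$ of $P^\circ$.

A proposal is truncated with probability at most $2e^{-K^2/2}$. We can therefore couple the listeners so that all decisions agree and no proposal is truncated, except with probability $3TG\iota_{k-1}$. When this holds, their outputs differ by at most $2T^92^{-\Lambda}$. Their mean outputs thus differ by at most
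$$6TG\iota_{k-1}+2T^92^{-\Lambda}\le\iota_k/2.$$

**The law of the ideal listener.** Let $\phi_{\kappa}$ denote the centered Gaussian density of variance $\kappa$. Completing the square gives
$$\phi_{\eta^{-2}-1}(J)\,e^{-(r-J)^2/2}=\eta\,e^{-\eta^2r^2/2}\,\phi_{1-\eta^2}\big(J-(1-\eta^2)r\big).$$
Hence, in slot $(t,l)$, an accepted real proposal has subprobability density
$$\frac\varphi2\phi_{\eta^{-2}-1}(J)+\int\frac\eta2w(a)\,e^{-\eta^2r^2/2}\,\phi_{1-\eta^2}\big(J-(1-\eta^2)r\big)\,d\nu_{t,l}.$$
The symbol $\dagger$ is accepted with probability
$$\frac\varphi2+\int\frac\eta2w(a)\big(1-e^{-\eta^2r^2/2}\big)\,d\nu_{t,l}.$$

The outcome of the slot can therefore be generated from its mark as follows.

- A blank accepts nothing, and a kill mark accepts $\dagger$.
- A noise mark accepts an independent $J\sim\mathcal N(0,\eta^{-2}-1)$.
- An entry accepts $\dagger$ with probability $1-e^{-\eta^2r^2/2}$. Otherwise it accepts a real $J$ such that $J/(1-\eta^2)$ equals $r$ plus an independent centered Gaussian of variance $1/(1-\eta^2)$.

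Until $\dagger$ is accepted, the ideal listener thus follows (4), with $\zeta$ distributed as in (6). Once $\dagger$ is accepted, its output is zero. Its mean output is therefore
$$\begin{aligned}\mathbb E\Big[\mathbf 1_{\mathcal A}\,e^{i\sum_t\rho_t}\prod_t\prod_{\mathcal L_t}e^{-\eta^2r^2/2}\Big]&=\mathbb E\big[\mathbf 1_{\mathcal A}\,e^{i\Psi(\xi,\zeta)}\big]\\&=\mathbb E\big[\mathbf 1_{\mathcal A}\,e^{-V/2}e^{i\langle\Phi,\xi\rangle}\big].\end{aligned}$$
The first equality averages over the multipliers $\chi$, which do not appear in (4). The second averages over $\zeta$ in (5), given the marks and their multipliers. ∎

### 4.5 Putting things together

*Proof of Theorem 2.* Lemma 3 gives the required probability of a good transcript. For such a transcript, define
$$\mu(U)=\mathbb E\big[\mathbf 1_{\mathcal A}\,\mathbf 1_{\text{regular}}\,e^{-V/2}\,\mathbf 1_{\Phi\in U}\big].$$
Proposition 2 gives property (c) and the norm bound in (a). Proposition 3 and Lemma 4 give (b), with error at most $\iota_k/2+e^{-K}\le\iota_k$.

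It remains to bound the mass, which is clearly at most one. With probability at least $1-e^{-K}-TG\varphi=1-e^{-K}-2/T$, the marks are regular and include no noise or kill mark. On that event, (6) and Proposition 2 give $V\le T\cdot T^2\cdot2/D=2T^{-2}$. The mass of $\mu$ is therefore at least $1/2$. ∎

*Proof of Proposition 1.* Declare every transcript good, and let $\mu$ be the unit mass at $f$. Then $\|f\|\le2/\epsilon\le F_0$, and the rounding error of the output is below $\iota_0$.

Suppose that the query did not succeed, and let $y'\in\mathcal C$. Then $y'+\frac\epsilon2g/\|g\|\in Q$, so $\langle g,y'-y\rangle<-\frac\epsilon2\|g\|$. Equivalently, $\langle f,y'-y\rangle>1$. ∎

*Proof of Theorem 1.* Since $\epsilon\le1/d$ and $d\ge2$, we have $L=O(\log\frac1\epsilon)$ and $K=(d\log\frac1\epsilon)^{O(1)}$.

Suppose first that $p\log K\le L$, so that $\Lambda=O(L)$. By Lemma 1, $\mathrm{Cut}_p(0;0)$ uses $O(d^2L/p)$ bits and at most $N^p=K^{688p}$ queries. By Proposition 1 and Theorem 2, its transcript is good with probability at least $1-1/N$.

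If a good transcript contained no successful query, properties (a) and (c) would provide a valid cut in $Y_p=\{0\}$. There is no such cut, so some query succeeds.

Suppose now that $p\log K>L$. In this case we use gradient descent from the origin. Replace $x$ by $x-\epsilon g/\|g\|$, project onto the unit ball, and round toward zero with Euclidean error at most $\epsilon^2/10$. Since $\langle g,x-x^\star\rangle\ge\epsilon\|g\|$, each unsuccessful query decreases $\|x-x^\star\|^2$ by at least $\epsilon^2/2$. This takes $O(dL)$ bits and $O(\epsilon^{-2})=O(K^{2p})$ queries. ∎

## Appendix A. Other related work and applications

**Origins of the tools.** The block recursion is due to [BZJ23], and certificates formed from weighted cuts are studied in [NOR10]. Our steering step is a form of Shor's space dilation [Sho70], and is close to the second-order Perceptron [CCG05]. The listening update is analogous to recursive least squares.

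Writing Gaussians as averages of exponentials is the device behind random Fourier features [RR07]. The acceptance step draws on thinning [LS79] and on the idea, familiar from Bernoulli factories [KO94], of sampling with a probability that is never computed. Random sampling is used against adaptive streams in [BY20]. What is new here is the representation of cuts in Definition 2, and its preservation under block elimination.

**Other works on memory.** Recursive linear-memory methods for smooth objectives with several scales appear in [KMS+22]. In prediction with expert advice, an adaptive adversary raises the memory needed for sublinear regret from polylogarithmic to polynomial in the number of experts [PR23]. Thus adaptivity can change memory requirements substantially.

**Online learning of halfspaces.** Time-consistency is unavailable in online classification. There, the Perceptron uses $O(d\log\frac1\epsilon)$ bits and makes $O(1/\epsilon^2)$ mistakes at margin $\epsilon$. Theorem 1 gives a polylogarithmic dependence on the margin with the same order of memory.

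**Corollary 2.** *Let $d\ge2$ and $\epsilon\le1/d$. Suppose that an adaptive adversary presents examples $(a,\ell)\in B_d(0,1)\times\{\pm1\}$ with $\ell\langle a,x^\circ\rangle\ge\epsilon$ for a fixed unit vector $x^\circ$. There is a randomized learner with $O(d\log\frac1\epsilon)$ bits that, with probability at least $0.99$, makes at most $(d\log\frac1\epsilon)^{O(d)}$ mistakes.*

*Proof.* Apply Theorem 1 with $p=d$ and $Q=B_d(x^\circ/2,\epsilon/3)$. Predict with the current query $x$, and after a mistake answer that query with $g=-\ell a$. Every $x'\in Q$ satisfies $\ell\langle a,x'\rangle>0\ge\ell\langle a,x\rangle$, so this is a legal answer. Once the query lies in $Q$, no further mistake occurs. ∎

## References

- [Bla24] M. Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. arXiv:2404.06720, 2024.
- [BY20] O. Ben-Eliezer and E. Yogev. The adversarial robustness of sampling. PODS, 2020.
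- [BZJ23] M. Blanchard, J. Zhang and P. Jaillet. Memory-constrained algorithms for convex optimization via recursive cutting-planes. arXiv:2306.10096, 2023.
- [CCG05] N. Cesa-Bianchi, A. Conconi and C. Gentile. A second-order Perceptron algorithm. *SIAM Journal on Computing*, 2005.
- [CP23] X. Chen and B. Peng. Memory-query tradeoffs for randomized convex optimization. arXiv:2306.12534, 2023.
- [KMS+22] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant and H. Yuan. Big-Step-Little-Step: efficient gradient methods for objectives with multiple scales. COLT, 2022.
- [KO94] M. Keane and G. O'Brien. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 1994.
- [LS79] P. Lewis and G. Shedler. Simulation of nonhomogeneous Poisson processes by thinning. *Naval Research Logistics Quarterly*, 1979.
- [MNS26] M. Menart, A. Nikolov and O. Shamir. Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory. arXiv:2607.24827, 2026.
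- [MSSV22] A. Marsden, V. Sharan, A. Sidford and G. Valiant. Efficient convex optimization requires superlinear memory. COLT, 2022.
- [NOR10] A. Nemirovski, S. Onn and U. Rothblum. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 2010.
- [NY83] A. Nemirovsky and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- [PR23] B. Peng and A. Rubinstein. Near optimal memory-regret tradeoff for online learning. arXiv:2303.01673, 2023.
- [RR07] A. Rahimi and B. Recht. Random features for large-scale kernel machines. NIPS, 2007.
- [Sho70] N. Z. Shor. Utilization of the operation of space dilatation in the minimization of convex functions. *Cybernetics*, 1970.
- [Vai96] P. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 1996.
- [WS19] B. Woodworth and N. Srebro. Open problem: the oracle complexity of convex optimization with limited memory. COLT, 2019.
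- [YB26] J. Yu and M. Blanchard. Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320, 2026.
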